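\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\dlr}{\mathsf{d}}
\newcommand{\Cx}{C^{\mathbf{x}}}
\newcommand{\Ca}{C^{\mathbf{a}}}
\newcommand{\miss}{\mathrm{miss}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ol}{\overline}
\newcommand{\Pb}{\ol{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sz}{\mathsf{z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Partial Coverage in\\ Reinforcement Learning with Density Features}
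\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a low-rank MDP with known density features, a policy's occupancy can be estimated from arbitrary offline data, up to the mass $\eta$ that the data fail to cover. We determine how far this guarantee can be improved. First, we weaken the features so that they represent only the occupancies of the target and behavior policies, which suffices under full coverage. Under partial coverage, we show that the minimax error from $n$ trajectories is of order $\min\{1,\eta H/\log n\}$, where $H$ is the horizon. Hence an error of $O(\eta)$ requires $2^{\Omega(H)}$ trajectories, even with two actions and four features. Second, we keep the original assumptions and show that estimating the recursively clipped occupancy takes $\wt\Theta(\dlr HC/\eps^2)$ samples per level, where $\dlr$ is the rank and $C$ is the product of the clipping thresholds. The previous upper bound was $\wt O(\dlr H^2C^2/\eps^2)$, and our lower bound holds already for estimating the single number $\eta$.
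\end{abstract}

\section{Introduction}

Offline data rarely cover everything that a new policy would do. A useful guarantee for offline reinforcement learning should therefore degrade gradually: if the policy leaves the covered region with probability $\eta$, the error should be about $\eta$. \citet{huang2023} obtain such a guarantee by modeling state distributions. They define the \emph{recursively clipped occupancy}, which discards poorly covered mass at every level, and show that their algorithm \textsc{Forc} learns it under any data distribution. They assume a low-rank MDP whose right factor, the \emph{density features}, is known.

This is a completeness assumption, since the features span the next-state distribution of every state and action. Under full coverage it is now known to be unnecessary. In the discounted setting, \citet{vdl2026} show that it is enough to represent the target policy's own occupancy ratio, because the Bellman flow operator contracts divergences. One might hope that completeness is equally dispensable when a small amount of coverage is lost. It has also been unclear whether the sample complexity of \textsc{Forc} reflects the difficulty of its target. We study both issues:
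\begin{center}
\emph{What does partial coverage cost in occupancy estimation, in assumptions and in samples?}
\end{center}
Our contributions are two lower bounds, each with a matching upper bound.
\begin{enumerate}
\item \textbf{Assumptions:} Section~\ref{sec:real} shows that under realizability alone, the uncovered mass is amplified by a factor $\Theta(H/\log n)$. With polynomially many trajectories, an uncovered mass of $O(\log H/H)$ already forces a constant error. The offline estimation and policy optimization guarantees of \citet{huang2023} both become exponentially expensive. In the hard instance, a small set of trajectories passes through the uncovered region repeatedly, and its circulation hides a drift of all the others.
\item \textbf{Samples:} Section~\ref{sec:rate} shows that with complete features, the clipped occupancy has sample complexity $\wt\Theta(\dlr HC/\eps^2)$ per level. The bound for \textsc{Forc} can thus be improved by a factor $HC$ and, up to logarithms, by no more. Our estimator can also reuse each trajectory at all levels, which saves another factor $H$ in the number of episodes.
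\end{enumerate}
Appendix~\ref{app:related} discusses earlier work and the techniques that we borrow.

\section{Preliminaries}

\paragraph{MDPs and data}
An episode $x_0,a_0,\ldots,a_{H-1},x_H$ starts from a known distribution $d_0$ and follows unknown transitions $P_h$, for $h\in[H]:=\{0,\ldots,H-1\}$. The action set is finite. The occupancy $d_h^\pi$ is the density of $x_h$ under a Markov policy $\pi$. Given known rewards $R_h(x,a)\in[0,1]$, the expected return is $v^\pi$. We consider two kinds of data.
\begin{itemize}
\item \emph{Tuple data}, as in \citet{huang2023}: for each $h$, a set $\D_h$ of $n$ i.i.d.\ tuples $(x_h,a_h,x_{h+1})$. The state $x_h$ is reached by an arbitrary policy, and $a_h$ is drawn from a known $\pi_h^D(\cdot|x_h)$. Both policies may depend on $\D_{0:h-1}$.
\item \emph{Trajectory data}: $n$ i.i.d.\ episodes of a known Markov policy $\pi^D$. Here $\D_h$ consists of their level-$h$ tuples.
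\end{itemize}
In both cases $d_h^D$ is the density of $x_h$ in $\D_h$.

\paragraph{Clipped occupancy}
Fix thresholds $\Cx_h,\Ca_h\ge1$ and let $C_h:=\Cx_h\Ca_h$. The thresholds do not depend on $h$, and we drop the subscript, except in Section~\ref{sec:alg} and its proofs. Write $\wedge$ for the minimum, and set
\[
\ol\pi_h:=\pi_h\wedge\Ca_h\pi_h^D,\qquad \Pb_h(x'|x):=\textstyle\sum_a\ol\pi_h(a|x)P_h(x'|x,a).
\]
The substochastic kernel $\Pb_h$ acts on densities by $(\Pb_hq)(x')=\int\Pb_h(x'|x)q(x)\,\mathrm{d}x$. The recursively clipped occupancy of \citet{huang2023} is
\[
\ol d_0^\pi:=d_0,\qquad \ol d_{h+1}^\pi:=\Pb_h\big(\ol d_h^\pi\wedge\Cx_hd_h^D\big).
\]
By induction $\ol d_h^\pi\le d_h^\pi$, and $\|\ol d_h^\pi\|_1$ is nonincreasing in $h$. Hence the \emph{missing mass}
\[
\miss(\pi):=1-\|\ol d_H^\pi\|_1
\]
bounds $\|d_h^\pi-\ol d_h^\pi\|_1$ at every level. Let $\ol v^\pi$ be the return computed from $\{\ol d_h^\pi\}$ in place of $\{d_h^\pi\}$.

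\paragraph{Density features}
The learner knows maps $\mu_h$ from states to $\mathbb{R}^\dlr$. Let $\F_0:=\{d_0\}$. For $h\ge1$, let $\F_h$ be the set of nonnegative functions $\ip{\mu_{h-1}(\cdot)}{\theta}$ with integral at most one. We compare two assumptions.

\begin{assumption}[Complete features]\label{as:comp}
$P_h(x'|x,a)=\ip{\phi_h(x,a)}{\mu_h(x')}$ for some unknown bounded $\phi_h$.
\end{assumption}
\begin{assumption}[Realizable features]\label{as:real}
$d_h^\pi\in\F_h$ and $d_h^D\in\F_h$ at every level.
\end{assumption}

Assumption~\ref{as:comp} implies Assumption~\ref{as:real} for every $\pi$. Under Assumption~\ref{as:comp} and with $n=\wt O(\dlr(\sum_hC_h)^2/\eps^2)$, \textsc{Forc} achieves
\begin{equation}\label{eq:forc}
\|\wh d_h^\pi-\ol d_h^\pi\|_1\le\eps,\qquad\text{and therefore}\qquad\|\wh d_h^\pi-d_h^\pi\|_1\le\miss(\pi)+\eps.
\end{equation}
With polynomially many samples, it also selects from a finite class $\Pi$ a policy $\wh\pi$ such that
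\begin{equation}\label{eq:forcopt}
v^{\wh\pi}\ge\max_{\pi\in\Pi}\ol v^\pi-\eps.
\end{equation}

\paragraph{Notation}
The letter $c$ denotes positive absolute constants that may change between occurrences. For a failure probability $\delta$, let $\iota:=\dlr\log(2n)+\log(2H/\delta)$. We write $\ip{p}{f}=\int pf$ for functions, use $\wh\E$ for sample averages, and set $0/0=0$. The functions $\rho_h:=\ol\pi_h/\pi_h^D\le\Ca_h$ and $k_h(x):=\sum_a\ol\pi_h(a|x)\le1$ are known to the learner. Suprema and approximate minimizers are assumed measurable.

\section{Partial coverage with realizable features}\label{sec:real}

Our first result shows that \eqref{eq:forc} and \eqref{eq:forcopt} do not extend to Assumption~\ref{as:real}.

\begin{theorem}[Amplification of the missing mass]\label{thm:amp}
Fix $\Cx\ge3$, $\Ca\ge2$, $\eta\in(0,1]$ and an integer $1\le L\le H-2$. Let
\[
T:=\lfloor(H-2)/L\rfloor,\qquad\Gamma:=\min\{1,\eta T\}.
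\]
Consider either trajectory data with $n\le(\Ca)^L/8$, or tuple data with $L=1$ and any $n$. There is a family of two-action MDPs of rank at most $6$ with the following properties. Its members share $\pi^D$, the densities $d_h^D$, features of dimension $4$, two policies $\pi,\pi'$, and a reward that is nonzero only at level $H-1$. In every member, both policies satisfy Assumption~\ref{as:real} and have missing mass at most $\eta$. Moreover:
\begin{enumerate}
\item Every estimator $\wh d$ has $\|\wh d-d_H^\pi\|_1\ge\Gamma/8$ with probability at least $1/3$ in some member.
\item All members have $|v^\pi-v^{\pi'}|\ge\Gamma/16$. Every rule for choosing between $\pi$ and $\pi'$ returns the worse policy with probability at least $1/3$ in some member.
\end{enumerate}
\end{theorem}

For example, take $H\ge34$, $\eta=1/32$ and $L=\lfloor(H-2)/32\rfloor$, so that $\Gamma=1$. Both policies have $\ol v\ge v-\eta$. Thus for any $\eps<1/32$, each of \eqref{eq:forc} and \eqref{eq:forcopt} requires $(\Ca)^{\Omega(H)}$ trajectories. Up to the constant in the exponent, this is the cost of importance sampling over whole trajectories. With tuple data, no sample size that depends only on $\dlr,H,C,\eps$ is enough.

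\subsection{The construction}\label{sec:cons}

We describe the latent dynamics here and complete the proof in Appendix~\ref{app:amp}. There are three visible \emph{cells} $\sA,\sB,\sU$. Each of $\sA$ and $\sB$ has a marked part ($\bullet$) and an unmarked part ($\circ$), which the learner cannot tell apart. All of $\sU$ is marked. The policy $\pi$ always plays action $1$. The behavior policy plays action $1$ with probability $\beta:=1/\Ca$ in $\sA$ and $\sB$, and always plays action $0$ in $\sU$. So $\sU$ is the only place where coverage fails. Set
\[
\alpha:=\frac{\Gamma}{4T},\qquad\lambda:=\frac1{2(1+\alpha)},\qquad u:=2\alpha\lambda,\qquad\theta_0:=0,\qquad\theta_{t+1}:=(1-3\alpha)\theta_t+\alpha,
\]
and let $A_t:=\lambda(1+\theta_t)$ and $B_t:=\lambda(1-\theta_t)$. After $t$ moves, the latent state under $\pi$ will have law
\[
p_t(\sA^\bullet)=p_t(\sB^\bullet)=p_t(\sU)=u,\qquad p_t(\sA^\circ)=A_t-u,\qquad p_t(\sB^\circ)=B_t-u.
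\]
In the next move, action $1$ sends latent state $\ell$ to $\ell'$ with probability $F_t(\ell,\ell')/p_t(\ell)$, where $F_t$ is the following flow. Rows are origins and blank entries are zero.
\begin{equation}\label{eq:flow}
\begin{array}{c|ccc|cc}
&\sA^\bullet&\sB^\bullet&\sU&\sA^\circ&\sB^\circ\\\hline
\sA^\bullet&&\alpha B_t&\alpha A_t&&\\
\sB^\bullet&&\alpha A_t&\alpha B_t&&\\
\sU&u&&&&\\\hline
\sA^\circ&&&&(1-2\alpha)A_t&\alpha(A_t-B_t)\\
\sB^\circ&&&&\alpha B_t&(1-2\alpha)B_t-\alpha A_t
\end{array}
\end{equation}
The marked mass circulates along $\sU\to\sA\to\sB\to\sU$. It totals $3u\le\eta$, and no other mass ever reaches $\sU$. Meanwhile the unmarked mass drifts from $\sB$ to $\sA$, by an amount of order $\alpha T$ over $T$ moves. When the marks are hidden, the two motions offset each other. From either of $\sA$ and $\sB$, one sees a move to each other cell with probability exactly $\alpha$. One-step statistics therefore cannot distinguish this MDP from its mirror image, where the drift goes from $\sA$ to $\sB$.

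Longer stretches of a trajectory could reveal the marks. To prevent this, each move is preceded by $L-1$ idle levels, at which action $0$ redraws the mark. We also design action $0$ at the moves so that the behavior occupancy stays realizable.

\subsection{A matching upper bound}

The amplification in Theorem~\ref{thm:amp} is the worst possible. We cut the horizon into blocks of length $L$ and cross each block by importance sampling. We then fit the occupancies at all block boundaries jointly, by minimum distance. The missing mass is charged a constant number of times per block.

\begin{theorem}[Estimation with realizable features]\label{thm:block}
Suppose Assumption~\ref{as:real} holds. Consider trajectory data and any integer $1\le L\le H$, or tuple data and $L=1$. There is an estimator such that, with probability at least $1-\delta$,
\[
\|\wh d-d_H^\pi\|_1\le2\lceil H/L\rceil\Big(\miss(\pi)+c\,\Cx\sqrt{(\Ca)^L\iota/n}\Big).
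\]
\end{theorem}

To compare the two theorems, let $\dlr\ge4$, $\Cx\ge3$, $\Ca\ge2$ and $\delta=1/4$. Suppose that the number of trajectories satisfies $\max\{(\Ca)^2,\iota^2(\Cx/\eta)^4\}\le n\le(\Ca)^{H-2}/8$. Take $L=\lceil\log_{\Ca}(8n)\rceil$ in Theorem~\ref{thm:amp} and $L=\lfloor\frac12\log_{\Ca}n\rfloor$ in Theorem~\ref{thm:block}. Over instances with $\miss(\pi)\le\eta$, the smallest error achievable with probability $3/4$ is then
\[
\Theta\Big(\min\Big\{1,\ \frac{\eta H}{\log_{\Ca}n}\Big\}\Big).
\]

\paragraph{Realizability for all policies}
The features of the hard instance do not represent the occupancy of every policy. For trajectory data, no construction can have that additional property. The learner could then track a policy that falls back on $\pi^D$ wherever $\pi$ would be clipped.

\begin{proposition}\label{prop:all}
Consider trajectory data, and suppose that $\F_h$ contains the level-$h$ occupancy of every Markov policy, for all $h$. There is an estimator with $\|\wh d-d_H^\pi\|_1\le2\,\miss(\pi)+cH^2C\sqrt{\iota/n}$ with probability at least $1-\delta$.
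\end{proposition}

Both upper bounds are proved in Appendix~\ref{app:block}.

\section{Partial coverage with complete features}\label{sec:rate}

We now return to Assumption~\ref{as:comp} and ask how many samples are needed to estimate $\ol d^\pi$.

\subsection{The cost of clipping}

Clipping takes the minimum of two unknown densities, which is not a smooth operation where they are close. The mass removed there is an $\ell_1$ distance between two distributions. A rank-$\dlr$ MDP can contain $\Omega(\dlr H)$ independent places where this happens, and the learner pays for all of them.

\begin{theorem}[Lower bound for the clipped occupancy]\label{thm:lb}
There are absolute constants $c_0,c_1>0$ for which the following holds. Let $\Ca\ge2$, $\dlr\ge6$, $H\ge2\lceil\log_2\Cx\rceil+4$, $\dlr H\ge c_0$ and $\eps\le c_1/\log(\dlr H)$. Suppose that an estimator is within $\eps$ of $\miss(\pi)$ with probability at least $3/4$ on every instance with two actions and at most $\dlr$ states. Then, for either kind of data,
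\[
n\ge\frac{c_1\,\dlr HC}{\eps^2\log(\dlr H)}.
\]
\end{theorem}

These instances satisfy Assumption~\ref{as:comp} with one-hot features. An $\ell_1$ estimate of $\ol d_H^\pi$ gives an equally accurate estimate of $\miss(\pi)$, so the bound applies to the first guarantee in \eqref{eq:forc}. The difficulty comes entirely from clipping: in the hard instances, $d_H^\pi$ is a known point mass. The proof is in Appendix~\ref{app:lb}.

\subsection{An optimal estimator}\label{sec:alg}

The analysis of \textsc{Forc} adds up one $\ell_1$ error per level. To match Theorem~\ref{thm:lb}, we need the \emph{squared} errors to add up. We work with the triangular discrimination, and define
\[
\Delta(p,q):=\int\frac{(q-p)^2}{q+p},\qquad\tau(q,p):=\frac{q-p}{q+p},\qquad g(s):=2s-s^2.
\]
First compute $\wh d_h^D\in\F_h$ with $\Delta(\wh d_h^D,d_h^D)\le c\iota/n$, as in Lemma~\ref{lem:data}. A \emph{candidate} is a sequence $q\in\F_0\times\cdots\times\F_H$, and we write $q_h^\wedge:=q_h\wedge\Cx_h\wh d_h^D$. For two candidates $q,p$ and a level $h$, let
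\begin{equation}\label{eq:stw}
s:=\tau(q_h^\wedge,p_h^\wedge),\qquad t:=\tau(q_{h+1},p_{h+1}),\qquad w:=q_h^\wedge/\wh d_h^D.
\end{equation}
We test the clipped flow equation for $q$ against the function $g(t)$. The residual and its estimate from $\D_h$ are
\begin{align*}
Z_h(q;p)&:=\ip{q_{h+1}-\Pb_hq_h^\wedge}{g(t)},\\
\wh Z_h(q;p)&:=\ip{q_{h+1}}{g(t)}-\ip{k_hq_h^\wedge}{g(s)}-\wh\E\Big[w(x_h)\rho_h(x_h,a_h)\big(g(t(x_{h+1}))-g(s(x_h))\big)\Big].
\end{align*}
To estimate level $m$, choose a candidate $\wh q$ that minimizes
\begin{equation}\label{eq:est}
\sup_pY_m(q,p),\qquad\text{where}\quad Y_m(q,p):=\sum_{h<m}\big(\wh Z_h(q;p)-\wh Z_h(p;q)\big),
\end{equation}
to within $1/n$, and output $\wh d_m^\pi:=\wh q_m$. The analysis rests on the quantity
\[
S_h(q,p):=\iint(q_h^\wedge+p_h^\wedge)(x)\,\Pb_h(x'|x)\,\big(t(x')-s(x)\big)^2\,\mathrm{d}x\,\mathrm{d}x',
\]
which is symmetric in $q$ and $p$.

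\begin{lemma}\label{lem:key}
With probability at least $1-\delta$, for all candidates $q,p$ and all $h\in[H]$,
\begin{align}
Z_h(q;p)+Z_h(p;q)&\ge\Delta(p_{h+1},q_{h+1})-\Delta(p_h,q_h)+S_h(q,p),\label{eq:signal}\\
|\wh Z_h(q;p)-Z_h(q;p)|&\le\tfrac12S_h(q,p)+cC_h\iota/n.\label{eq:noise}
\end{align}
\end{lemma}

In \eqref{eq:signal}, $S_h$ is the slack in a data-processing inequality. In \eqref{eq:noise}, it controls the variance. The two occurrences cancel and the divergences telescope, which leaves a cost of $C_h\iota/n$ per level.

\begin{theorem}[Optimal estimation of the clipped occupancy]\label{thm:ub}
Suppose Assumption~\ref{as:comp} holds. For either kind of data, with probability at least $1-\delta$,
\[
\|\wh d_m^\pi-\ol d_m^\pi\|_1\le c\sqrt{\frac{\iota}{n}\sum_{h<m}\Cx_h\Ca_h}\qquad\text{for all }1\le m\le H.
\]
\end{theorem}

The proofs are in Appendix~\ref{app:ub}. Together, Theorems~\ref{thm:lb} and~\ref{thm:ub} show that the optimal number of episodes is $\wt\Theta(\dlr H^2C/\eps^2)$ when each episode yields one tuple, and $\wt\Theta(\dlr HC/\eps^2)$ for trajectory data. The bound of \citet{huang2023} is $\wt O(\dlr H^3C^2/\eps^2)$ in both cases.

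\section{Conclusion}

Realizability of the target and behavior occupancies suffices under full coverage, but it amplifies a loss of coverage by $\Theta(H/\log n)$. Complete features remove this amplification, and the clipped occupancy can then be learned at a cost linear in the rank, the horizon and each threshold. Our estimators are statistical constructions, and we do not know how to compute them efficiently. Theorem~\ref{thm:lb} concerns estimation and does not determine the optimal rate for the one-sided guarantee \eqref{eq:forcopt}.

\appendix

\section{Related works}\label{app:related}

The closest works estimate occupancies or their ratios. \citet{huang2023} introduce the setting and the clipped target, and \citet{huang2024} extend the regression approach to policy gradients. We know of no earlier lower bound for this target. The method of \citet{vdl2026} uses data processing to dispense with completeness, and both of our main upper bounds rely on the same principle. Their extension to limited coverage is stated in terms of the approximation error for a \emph{clipped} ratio. Theorem~\ref{thm:amp} shows that, in the episodic setting, such a condition cannot be replaced by realizability of the true state ratio. In our instance, $d^\pi/d^D$ is bounded by $5/2$ and is one of two known functions.

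A second line of work proves hardness under value realizability and full coverage \citep{foster2022,jia2024}. We take two devices from it. One is to hide latent states in a large observation space. The other, due to \citet{jia2024}, is to insert resampling steps so that trajectories reveal little more than tuples. Information-erasing logging also appears in a recent lower bound for POMDPs \citep{jajoo2026}. The hardness in \citet{jia2024} arises because aggregating states distorts the target occupancy. In our instance, the aggregated chain has exactly the right occupancies. It misrepresents only \emph{which} trajectories visit the uncovered region, and the circulation \eqref{eq:flow} is built to exploit this.

Finally, we use several statistical ideas. Theorem~\ref{thm:block} combines minimum distance estimation \citep{yatracos1985} with importance sampling over a limited number of steps, as in \citet{yuan2021}. Proposition~\ref{prop:all} evaluates a substitute policy; see \citet{switch2026} for another use of policy replacement in off-policy evaluation. Theorem~\ref{thm:lb} embeds $\ell_1$ distance estimation \citep{jiao2018} into an MDP and uses the moment-matching method of \citet{lepski1999} and \citet{cai2011}. The antisymmetric objective \eqref{eq:est} is modeled on $\rho$-estimation \citep{baraud2017}.

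\section{Proofs for realizable features (Section~\ref{sec:real})}

\subsection{Proof of Theorem~\ref{thm:amp}}\label{app:amp}

\paragraph{The flow}
We have $\theta_t=\alpha\sum_{i<t}(1-3\alpha)^i$ and $\alpha T\le1/4$. Hence $0\le\theta_t\le1/4$ for $t\le T$, and Bernoulli's inequality gives $\theta_T\ge\alpha T(1-3\alpha T/2)\ge5\alpha T/8$. Since $2\lambda\ge4/5$,
\begin{equation}\label{eq:gap}
A_T-B_T=2\lambda\theta_T\ge\alpha T/2=\Gamma/8.
\end{equation}
The entries of \eqref{eq:flow} are nonnegative, because $(1-2\alpha)B_t\ge3\lambda/8>5\lambda/16\ge\alpha A_t$. The definitions give
\[
\alpha(A_t+B_t)=u,\qquad A_{t+1}=(1-2\alpha)A_t+\alpha B_t+u,\qquad B_{t+1}=(1-2\alpha)B_t+\alpha A_t.
\]
It follows that $F_t$ has row sums $p_t$ and column sums $p_{t+1}$.

Define a kernel $Q$ on cells as follows. From $\sA$ or $\sB$, it moves to each other cell with probability $\alpha$ and otherwise stays. From $\sU$, it moves to $\sA$ or $\sB$ with equal probability. The law $q:=(\lambda,\lambda,u)$ on $(\sA,\sB,\sU)$ is stationary for $Q$. Summing \eqref{eq:flow} over marks gives the following property.
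\begin{quote}
$(\ast)$ If $y\in\{\sA,\sB\}$ and the latent state has law $p_t(\cdot|y)$, then a move with action $1$ leads to a cell with law $Q(y,\cdot)$.
\end{quote}

\paragraph{Latent dynamics}
Level $0$ has one state, where $\pi^D$ is uniform. There, action $1$ leads to a latent state drawn from $p_0$, and action $0$ leads to an absorbing state $\sz$. At $\sz$, the behavior policy plays action $1$. The policy $\pi'$ plays action $0$ at level $0$ and action $1$ afterwards.

Levels $L,2L,\ldots,TL$ are \emph{moves}, and all other levels $h\ge1$ are \emph{idle}. At a given level, let $t$ be the number of earlier moves. For a latent state $\ell$ in cell $y$, define
\[
q_t(\ell):=q(y)\,p_t(\ell|y),\qquad G_t(\ell'):=\beta\sum_{\ell\ne\sU}\frac{q_t(\ell)}{p_t(\ell)}F_t(\ell,\ell').
\]
The ratio $q_t/p_t$ takes the values $1$ and $1/(1\pm\theta_t)$, which lie in $[4/5,4/3]$. As $\beta\le1/2$, we get $G_t\le\frac23p_{t+1}<q_{t+1}$. The transitions from cell $y$ are the following.
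\begin{itemize}
\item At an idle level, action $1$ keeps the latent state, and action $0$ redraws it from $p_t(\cdot|y)$.
\item At a move, action $1$ follows \eqref{eq:flow}. Action $0$ draws a cell $y'\sim Q(y,\cdot)$, and then a latent state in $y'$ with probability proportional to $q_{t+1}-G_t$.
\end{itemize}
Under $\pi$, the latent law is $p_t$. We claim that under $\pi^D$, conditionally on $a_0=1$, it is $q_t$. This holds initially because $q_0=p_0$, and idle levels preserve it. At a move, the mass arriving through action $1$ is $G_t$. By $(\ast)$ and stationarity, the total mass arriving in a cell $y'$ is $q(y')$. So the mass arriving in $y'$ through action $0$ is $\sum_{\ell'\in y'}(q_{t+1}-G_t)(\ell')$. It is spread in proportion to $q_{t+1}-G_t$, which proves the claim.

This defines the dynamics with sign $+$. The dynamics with sign $-$ are obtained by exchanging $\sA$ and $\sB$.

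\paragraph{States and features}
At levels $h\ge1$, the state space is $\{\sz\}\cup(\{\sA,\sB,\sU\}\times[N]\times[0,1))$, where $N:=24Hn^2$. The base measure is uniform on each cell, and gives mass one to each cell and to $\sz$. Given shifts $\omega_{h,i}\in[0,1)$, a state $(y,i,v)$ at level $h$ is marked if
\[
(v-\omega_{h,i})\bmod1<p_t(\text{marked}\,|\,y).
\]
On entering a latent state, the process lands uniformly in the corresponding set. The family is indexed by the sign and the shifts. Each member has six latent states, counting $\sz$, and so has rank at most $6$.

The features are the indicators of $\sA,\sB,\sU$ and $\sz$. Under both $p_t$ and $q_t$, the conditional probability of a mark equals the measure of the marked part of the cell. Hence $d_h^\pi$ and $d_h^D$ are constant on cells, and Assumption~\ref{as:real} holds for $\pi$. It holds for $\pi'$ as well, since that policy stays at $\sz$. The values of $d_h^D$ are $(\lambda/2,\lambda/2,u/2,1/2)$ in every member.

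\paragraph{Missing mass and separation}
Both policies have state ratios at most $5/2\le\Cx$, so no state is clipped. Actions are clipped only in $\sU$. Under $\pi$, an unmarked state never leads to $\sU$. Thus $\miss(\pi)\le3u\le3\alpha\le\eta$ and $\miss(\pi')=0$.

The density $d_H^\pi$ depends only on the sign. By \eqref{eq:gap}, its two values are at $\ell_1$ distance at least $\Gamma/4$. Let the reward at level $H-1$ be $1$ in $\sA$, $\lambda$ at $\sz$, and $0$ elsewhere. Since $TL+1\le H-1$, we have $v^\pi-v^{\pi'}=\pm\lambda\theta_T$, with $\lambda\theta_T\ge\Gamma/16$. So an estimate with error below $\Gamma/8$ identifies the sign, and so does a correct choice of policy.

Draw the sign and the shifts independently and uniformly. It remains to show that the laws of the data given the two signs are within total variation $1/3$. Every test then errs with probability at least $1/3$ on average, and hence in some member.

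\paragraph{Indistinguishability}
Condition on all latent states and actions. The observed indices $i$ are i.i.d.\ uniform and independent of the shifts. At most $2n$ states are observed at each level, so an index repeats within some level with probability at most $2Hn^2/N=1/12$. This event has the same probability under both signs. Off it, the coordinates $v$ are i.i.d.\ uniform, because each involves its own shift. It therefore suffices to show that the observed \emph{cells and actions} under the two signs are within total variation $1/4$.

Consider a reference process with the same behavior policy and the same law of the first cell. It keeps its cell at idle levels and follows $Q$ at moves, whatever the action. This process does not depend on the sign. By $(\ast)$ and $q_t(\cdot|y)=p_t(\cdot|y)$, the cells and action of a single tuple have exactly the reference law. This settles the case of tuple data, where we collect every tuple from a separate episode of $\pi^D$.

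For a trajectory, we bound the distance to the reference by a sum over steps. Each term is the expected distance, under the true process, between the two conditional laws of the next observation given the past cells and actions. Only transitions at moves can contribute. Consider a move together with the $L-1$ idle levels before it.
\begin{itemize}
\item If the action at the move is $0$, the two conditional laws agree by definition.
\item If it is $1$ and some idle action was $0$, the latent state has conditional law $p_t(\cdot|y)$. Also $y\ne\sU$, since action $1$ was played. The two laws agree by $(\ast)$.
\item Otherwise all $L$ actions equal $1$. Call this event $E$, and note that $\Pr(E)\le\beta^L$.
\end{itemize}
On $E$, the distance is at most the sum of the two conditional probabilities of leaving the current cell. For the reference, this probability is $2\alpha$. For the true process, its average over $E$ is also $2\alpha$. Indeed, given the cell, $E$ is independent of the latent state at the start of the $L$ levels, and that state has law $p_t(\cdot|y)$.

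One trajectory is thus within $4\alpha T\beta^L\le\beta^L$ of the reference. For $n$ trajectories, the two signs are within $2n\beta^L\le1/4$ of each other. \qed

\paragraph{Learners that output other policies}
The hardness of selection is not an effect of restricting the output to $\{\pi,\pi'\}$. Charge a unit cost for each use of action $0$ after level $0$, which changes neither $v^\pi$ nor $v^{\pi'}$. An episode that pays this cost has return at most zero. By coupling until the first payment, any policy earns at most $v^\pi$ given $a_0=1$, and at most $v^{\pi'}$ given $a_0=0$. The more likely first action of the output is a test for the sign. So every learner is $\Gamma/32$-suboptimal with probability at least $1/3$ in some member.

\subsection{Proofs of Theorem~\ref{thm:block} and Proposition~\ref{prop:all}}\label{app:block}

Let $\mathcal{S}_h:=\{\mathrm{sign}(p-p'):p,p'\in\F_h\}$.

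\begin{lemma}\label{lem:md}
Let $0=h_0<\cdots<h_J=H$, and let $\Phi_0,\ldots,\Phi_{J-1}$ be $\ell_1$-nonexpansive maps. Suppose that $|\wh\Phi_j(q,f)-\ip{\Phi_jq}{f}|\le\xi$ for all $j$, $q\in\F_{h_j}$ and $f\in\mathcal{S}_{h_{j+1}}$. Let $\wh q\in\prod_j\F_{h_j}$ minimize
\[
\max_j\sup_{f\in\mathcal{S}_{h_{j+1}}}|\ip{q_{j+1}}{f}-\wh\Phi_j(q_j,f)|
\]
to within $\xi$. If $e\in\prod_j\F_{h_j}$ satisfies $\|e_{j+1}-\Phi_je_j\|_1\le\zeta$ for all $j$, then $\|\wh q_J-e_J\|_1\le J(2\zeta+3\xi)$.
\end{lemma}
\begin{proof}
The objective is at most $\zeta+\xi$ at $e$, and so at most $\zeta+2\xi$ at $\wh q$. With $f=\mathrm{sign}(\wh q_{j+1}-e_{j+1})$,
\begin{align*}
\|\wh q_{j+1}-e_{j+1}\|_1&=\ip{\wh q_{j+1}-\Phi_j\wh q_j}{f}+\ip{\Phi_j\wh q_j-\Phi_je_j}{f}+\ip{\Phi_je_j-e_{j+1}}{f}\\
&\le(\zeta+3\xi)+\|\wh q_j-e_j\|_1+\zeta.
\end{align*}
Sum over $j$ and use $\wh q_0=e_0=d_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:block}]
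We may assume $n\ge(\Ca)^L\iota$, since the bound is trivial otherwise. Take $J=\lceil H/L\rceil$ blocks of length at most $L$. For the block from $h=h_j$ to $h'=h_{j+1}$, set $w:=(q\wedge\Cx\wh d_h^D)/\wh d_h^D$ and
\[
\Phi_jq:=\Pb_{h'-1}\cdots\Pb_h(q\wedge\Cx d_h^D),\qquad
\wh\Phi_j(q,f):=\wh\E\Big[w(x_h)f(x_{h'})\prod_{i=h}^{h'-1}\rho_i(x_i,a_i)\Big].
\]
The map $\Phi_j$ is nonexpansive. By monotonicity, $\ol d_{h'}^\pi\le\Phi_jd_h^\pi\le d_{h'}^\pi$. So $e_j=d_{h_j}^\pi$ satisfies the condition of Lemma~\ref{lem:md} with $\zeta=\miss(\pi)$.

The function averaged in $\wh\Phi_j$ is bounded by $\Cx(\Ca)^L$. Its second moment is at most $(\Cx)^2(\Ca)^L$, because $\E\prod_i\rho_i\le1$. Its mean is $\ip{\Pb_{h'-1}\cdots\Pb_h(wd_h^D)}{f}$, and by Lemma~\ref{lem:data},
\[
\|wd_h^D-q\wedge\Cx d_h^D\|_1\le2\Cx\|\wh d_h^D-d_h^D\|_1\le c\,\Cx\sqrt{\iota/n}.
\]
By Lemma~\ref{lem:conc}, we can take $\xi=c\,\Cx\sqrt{(\Ca)^L\iota/n}$ in Lemma~\ref{lem:md}.
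\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:all}]
We may assume $n\ge\iota$. Let $P_h^D$ be the state kernel of $\pi^D$, and define
\[
\Psi_hq:=\Pb_hv+P_h^D(q-k_hv),\qquad\text{where }v:=q\wedge\Cx d_h^D.
\]
The functions $k_hv$ and $q-k_hv$ are pointwise nondecreasing in $q$ and sum to $q$. Each is transported by a stochastic kernel, so $\Psi_h$ is nonexpansive.

Let $e_0=d_0$ and $e_{h+1}=\Psi_he_h$. These are the occupancies of the Markov policy $\kappa_h\ol\pi_h+(1-\kappa_hk_h)\pi_h^D$, where $\kappa_h=(e_h\wedge\Cx d_h^D)/e_h$. Hence $e_h\in\F_h$. Induction gives $\ol d_h^\pi\le e_h\le(1+hC)d_h^D$, where the upper bound uses $P_h^Dd_h^D=d_{h+1}^D$. In particular, $\|e_H-d_H^\pi\|_1\le2\,\miss(\pi)$.

Let $W:=1+HC$. We apply Lemma~\ref{lem:md} with $J=H$, $\Phi_hq:=\Psi_h(q\wedge Wd_h^D)$ and $\zeta=0$. With $w:=(q\wedge W\wh d_h^D)/\wh d_h^D$ and $w':=w\wedge\Cx$, use
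\[
\wh\Phi_h(q,f):=\wh\E\big[(w'\rho_h+w-k_hw')(x_h,a_h)\,f(x_{h+1})\big].
\]
The averaged function is bounded by $2W$ and has mean $\ip{\Psi_h(wd_h^D)}{f}$. As in the previous proof, we can take $\xi=cW\sqrt{\iota/n}$.
\end{proof}

\section{Proofs for complete features (Section~\ref{sec:rate})}

\subsection{Proof of Theorem~\ref{thm:lb}}\label{app:lb}

\paragraph{The instances}
Let $\ell:=\lceil\log_2\Cx\rceil$, $T:=H-\ell-2$, $k:=\lfloor(\dlr-4)/2\rfloor$ and $m:=kT$. Then $\dlr H/14\le m\le\dlr H$. The states are an initial state $\mathsf r$, a probe $\mathsf s$, two absorbing states $\mathsf g,\sz$, and $(j,\pm)$ for $j\in[k]$. An instance is specified by $\xi\in[-1,1]^{[T]\times[k]}$, and $\gamma\in(0,1]$ is chosen below. The policy $\pi$ always plays action $1$. So does $\pi^D$, except where stated.
\begin{itemize}
\item At levels $h<\ell$, action $1$ stays at $\mathsf r$ and action $0$ leads to $\sz$. At $\mathsf r$, the behavior policy plays action $1$ with probability $(\Cx)^{-1/\ell}\ge1/2$.
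\item At level $\ell+t$, for $t\in[T]$, the state $\mathsf r$ leads to $\mathsf s$ with probability $1/(T-t)$ and otherwise stays. The index $t$ at which it leaves is thus uniform on $[T]$.
\item From $\mathsf s$ at level $\ell+t+1$, action $1$ leads to $(j,\pm)$ with probability $(1\pm\gamma\xi_{t,j})/(2k)$. Action $0$ leads to a uniform $(j,\pm)$. The behavior policy plays action $1$ with probability $\beta=1/\Ca$.
\item Every $(j,\pm)$ leads to $\mathsf g$.
\end{itemize}
No action is clipped, and neither is $\mathsf r$ or $\mathsf s$. At level $\ell+t+2\le H-1$,
\[
\ol d^\pi(j,\pm)=\frac{1\pm\gamma\xi_{t,j}}{2m},\qquad\Cx d^D(j,\pm)=\frac{1\pm\beta\gamma\xi_{t,j}}{2m}.
\]
Each clipped inflow to $\mathsf g$ is at most $\Cx$ times the corresponding inflow in the data, so $\mathsf g$ is never clipped. Therefore
\begin{equation}\label{eq:miss}
\miss(\pi)=\frac{(1-\beta)\gamma}{2}\cdot\frac1m\sum_{t,j}|\xi_{t,j}|.
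\end{equation}

\paragraph{Two priors}
We use the following fact (\citealp{lepski1999}; \citealp[Lemma~1]{cai2011}). There is an absolute $\kappa>0$ such that, for every even $M\ge2$, there are two laws $\Lambda_0,\Lambda_1$ on $[-1,1]$ with the same first $M$ moments and $\E_{\Lambda_1}|\xi|-\E_{\Lambda_0}|\xi|\ge\kappa/M$.

Let $M$ be the least even integer with $2^M\ge6m$. Let $\gamma:=24M\eps/\kappa$, which is at most $1$ if $c_1$ is small. Under hypothesis $b\in\{0,1\}$, draw the $\xi_{t,j}$ i.i.d.\ from $\Lambda_b$. By Chebyshev's inequality, the average in \eqref{eq:miss} is within $\kappa/(4M)$ of its mean except with probability $4M^2/(\kappa^2m)$. This is at most $1/12$ if $c_0$ is large. Outside these events, the ranges of $\miss(\pi)$ under the two hypotheses are at least $\gamma\kappa/(8M)=3\eps$ apart. The estimator thus gives a test whose two error probabilities sum to at most $2/3$. So the two laws of the data are at total variation distance at least $1/3$.

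\paragraph{Distance between the data laws}
Say that an episode \emph{flips coin $(t,j)$} if it plays action $1$ at $\mathsf s$ at level $\ell+t+1$ and reaches $(j,\pm)$. This has probability $1/(Cm)$. The sign is the outcome of the flip, and everything else in the episode has a law that does not depend on $\xi$. For tuple data, collect each tuple from a separate episode of $\pi^D$. Outcomes of a given coin then appear in only two of the sets $\D_h$. For both kinds of data, the number $N$ of observed flips of a coin is binomial with mean at most $\ol N:=2n/(Cm)$.

Condition on everything except the outcomes. The coins are then independent under each hypothesis. Relative to fair flips, the outcomes $\sigma\in\{\pm1\}^N$ of one coin have density
\[
\E_{\Lambda_b}\prod_{i}(1+\gamma\xi\sigma_i)=\sum_{I\subseteq[N]}\gamma^{|I|}\,\E_{\Lambda_b}[\xi^{|I|}]\prod_{i\in I}\sigma_i.
\]
The moments agree up to order $M$ and differ by at most $2$ afterwards. By Cauchy--Schwarz and Parseval, the total variation distance $V$ for this coin satisfies $V^2\le\sum_{i>M}\binom Ni\gamma^{2i}$. We have $\E\binom Ni\le\ol N^i/i!\le(e\ol N/i)^i$. If $\ol N\gamma^2\le M/(4e)$, it follows that $\E V^2\le\sum_{i>M}4^{-i}\le4^{-M}$. Summing over coins would then bound the total distance by $m2^{-M}\le1/6$, a contradiction. Hence
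\[
n>\frac{CmM}{8e\gamma^2}=\frac{\kappa^2}{8e\cdot24^2}\cdot\frac{Cm}{M\eps^2}.
\]
Since $m\ge\dlr H/14$ and $M=O(\log(\dlr H))$, the theorem follows. \qed

\subsection{Proofs of Lemma~\ref{lem:key} and Theorem~\ref{thm:ub}}\label{app:ub}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Exchanging $q$ and $p$ negates $s$ and $t$ in \eqref{eq:stw}. By identity \eqref{eq:id} below,
\begin{align*}
\ip{q_{h+1}}{g(t)}+\ip{p_{h+1}}{g(-t)}&=\Delta(p_{h+1},q_{h+1}),\\
\ip{\Pb_hq_h^\wedge}{g(t)}+\ip{\Pb_hp_h^\wedge}{g(-t)}&=\int k_h\,\chi(p_h^\wedge,q_h^\wedge)-S_h\le\Delta(p_h,q_h)-S_h.
\end{align*}
The inequality uses $k_h\le1$ and Lemma~\ref{lem:tri}(ii). Subtracting gives \eqref{eq:signal}.

For \eqref{eq:noise}, abbreviate $\nu=d_h^D$, $\wh\nu=\wh d_h^D$ and $\Delta_\nu=\Delta(\nu,\wh\nu)$. Lemma~\ref{lem:data} gives $\Delta_\nu\le c\iota/n$. Let $f$ be the function averaged in $\wh Z_h(q;p)$, and define
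\[
\psi(x):=\int\Pb_h(x'|x)\big(g(t(x'))-g(s(x))\big)\mathrm{d}x',\qquad\sigma(x):=\int\Pb_h(x'|x)\big(t(x')-s(x)\big)^2\mathrm{d}x'.
\]
Since $q_h^\wedge=w\wh\nu$ and $\E f=\int\nu w\psi$,
\begin{equation}\label{eq:dec}
Z_h(q;p)-\wh Z_h(q;p)=(\wh\E-\E)f+\int(\nu-\wh\nu)w\psi.
\end{equation}
On $[-1,1]$, the function $g$ is $4$-Lipschitz and takes values in $[-3,1]$. Thus $\psi^2\le16\sigma$ and $|f|\le4C_h$. Also $\sigma\le4$, $w\le\Cx_h$ and $\int\wh\nu w\sigma\le S_h$.

Pointwise, $\nu\le3\wh\nu+2\chi(\nu,\wh\nu)$, because $\chi(\nu,\wh\nu)\ge(\nu-\wh\nu)/2$ wherever $\nu>3\wh\nu$. Hence
\[
V:=\int(\nu+\wh\nu)w\sigma\le4S_h+8\Cx_h\Delta_\nu.
\]
By Cauchy--Schwarz, the last term of \eqref{eq:dec} is at most $4\sqrt{\Delta_\nu\Cx_hV}$ in absolute value. Since $w\rho_h\le C_h$, we also have $\E f^2\le16C_hV$. Lemma~\ref{lem:conc} and the AM--GM inequality now give
\[
|Z_h(q;p)-\wh Z_h(q;p)|\le c\sqrt{C_hV\iota/n}+cC_h\iota/n\le V/8+cC_h\iota/n\le S_h/2+cC_h\iota/n.\qedhere
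\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Define $\wt d_0:=d_0$ and $\wt d_{h+1}:=\Pb_h(\wt d_h\wedge\Cx_h\wh d_h^D)$. By Assumption~\ref{as:comp}, $\wt d$ is a candidate. It depends on the data, which is harmless because Lemma~\ref{lem:key} holds for all candidates at once. By construction, $Z_h(\wt d;q)=0$ for every $q$. Applying \eqref{eq:signal} once and \eqref{eq:noise} twice at each level gives
\[
Y_m(q,\wt d)\ge\Delta(\wt d_m,q_m)-b\quad\text{for all }q,\qquad\text{where }b:=\frac{c\iota}{n}\sum_{h<m}C_h.
\]
Since $Y_m$ is antisymmetric, this implies $\sup_pY_m(\wt d,p)\le b$. By the choice of $\wh q$,
\[
\Delta(\wt d_m,\wh q_m)-b\le Y_m(\wh q,\wt d)\le\sup_pY_m(\wh q,p)\le b+1/n.
\]
Next, parts (i) and (ii) of Lemma~\ref{lem:tri} give
\[
\Delta(\wt d_{h+1},\ol d_{h+1}^\pi)\le\Delta(\wt d_h,\ol d_h^\pi)+\Cx_h\,\Delta(\wh d_h^D,d_h^D).
\]
So $\Delta(\wt d_m,\ol d_m^\pi)\le cb$. Lemma~\ref{lem:tri}(iii) and the triangle inequality complete the proof.
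\end{proof}

\section{Auxiliary lemmas}

For numbers $p,q\ge0$, let $\chi(p,q):=(q-p)^2/(q+p)$, so that $\Delta=\int\chi$. Expanding the square shows that for every real $z$,
\begin{equation}\label{eq:id}
q\,g(z)+p\,g(-z)=\chi(p,q)-(p+q)\big(z-\tau(q,p)\big)^2.
\end{equation}

\begin{lemma}\label{lem:tri}
For nonnegative integrable functions $p,q,p',q'$:
\begin{enumerate}
\item[(i)] $\Delta(\Pb_hp,\Pb_hq)\le\Delta(p,q)$;
\item[(ii)] $\Delta(p\wedge p',q\wedge q')\le\Delta(p,q)+\Delta(p',q')$;
\item[(iii)] $\|p-q\|_1^2\le(\|p\|_1+\|q\|_1)\,\Delta(p,q)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), let $t=\tau(\Pb_hq,\Pb_hp)$. By \eqref{eq:id}, the left side equals $\ip{\Pb_hq}{g(t)}+\ip{\Pb_hp}{g(-t)}$, which is at most $\int k_h\chi(p,q)$. For (ii), fix a point and assume by symmetry that $p$ is the least of the four values there. Then $p\le q\wedge q'\le q$, and $\chi(p,\cdot)$ is nondecreasing on $[p,\infty)$. So the integrand on the left is at most $\chi(p,q)$. Part (iii) is Cauchy--Schwarz.
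\end{proof}

\begin{lemma}[Uniform Bernstein inequality]\label{lem:conc}
Let $\mathcal G$ be a class of functions bounded by $B$, with pseudo-dimension $O(\dlr)$. Given $n$ i.i.d.\ samples, with probability at least $1-\delta/(2H)$,
\[
|(\wh\E-\E)f|\le c\sqrt{\E f^2\cdot\iota/n}+cB\iota/n\qquad\text{for all }f\in\mathcal G.
\]
\end{lemma}
\begin{proof}
This is standard. The class has uniform $L_2$ covering numbers $(cB/r)^{O(\dlr)}$ at scale $r$. Fix $r\in[B/\sqrt n,B]$ and consider the functions with $\E f^2\le r^2$. By \citet[Corollary~5.1]{cck2014}, the expected supremum of their deviations is at most $cr\sqrt{\dlr\log(2n)/n}+cB\dlr\log(2n)/n$. By \citet{bousquet2002}, the supremum exceeds twice its expectation by more than $cr\sqrt{z/n}+cBz/n$ with probability at most $e^{-z}$. Take a union bound over $O(\log(2n))$ geometrically spaced values of $r$.
\end{proof}

\paragraph{The classes used in this paper}
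Every function that we average is determined by at most five elements of the sets $\F_h$, and hence by at most $5\dlr$ real parameters. We count $\wh d_h^D$ as a free element, so no sample splitting is needed. Represent a sample by its feature vectors and the values of the known functions. The value of $f$ is then obtained from at most five inner products by a bounded number of arithmetic operations and comparisons. After clearing denominators, the condition $f>z$ is a Boolean formula in $O(1)$ polynomial inequalities of degree $O(1)$.

By \citet[Theorem~2.2]{goldberg1995}, a class defined by $s$ such inequalities of degree $l$ with $k$ parameters has VC dimension at most $2k\log_2(8els)$. All our classes therefore have pseudo-dimension $O(\dlr)$. Each upper bound applies Lemma~\ref{lem:conc} at most twice per level, conditionally on $\D_{0:h-1}$ in the case of tuple data. The events are combined by a union bound, which needs no independence between levels.

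\begin{lemma}[Estimating the data distribution]\label{lem:data}
If $d_h^D\in\F_h$, there is an estimator $\wh d_h^D\in\F_h$ such that, with probability at least $1-\delta/(2H)$, we have $\Delta(\wh d_h^D,d_h^D)\le c\iota/n$ and $\|\wh d_h^D-d_h^D\|_1\le c\sqrt{\iota/n}$.
\end{lemma}
\begin{proof}
For $q,p\in\F_h$ and $t=\tau(q,p)$, let $Y(q,p):=\ip{q}{g(t)}-\ip{p}{g(-t)}-4\wh\E\,t(x_h)$. This is antisymmetric. By \eqref{eq:id} and Lemma~\ref{lem:conc}, for all $q$,
\[
Y(q,d_h^D)=\Delta(d_h^D,q)+2\E t^2-4(\wh\E-\E)t\ge\Delta(d_h^D,q)-c\iota/n.
\]
In particular, $\sup_pY(d_h^D,p)\le c\iota/n$. Let $\wh d_h^D$ minimize $\sup_pY(\cdot,p)$ to within $1/n$. Then $Y(\wh d_h^D,d_h^D)\le c\iota/n$, which gives the first bound. The second follows from Lemma~\ref{lem:tri}(iii).
\end{proof}

\end{document}
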